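# The price of dominating the uniform-prior Bayes estimator of normal means restricted to a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mean vector of dimension $p\ge3$, with identity covariance, is restricted to a closed convex cone with nonempty interior and estimated under quadratic loss. For polyhedral cones, Tsukuma and Kubokawa improved on the uniform-prior Bayes estimator by shrinking it toward the vertex. We study how far the improvement can be carried at other points. Let $\omega$ be the aperture of the cone. Given any 1-Lipschitz estimator, such as the restricted maximum likelihood (REML) estimator, we prove that some admissible estimator dominates the uniform-prior estimator and has root risk at most $C\sqrt{\log(p/\omega)}$ above that of the given one, at every parameter point. Under the simple order, dominance is therefore compatible with a risk within an absolute factor of that of isotonic regression. The logarithm cannot be removed. For cones of aperture at least $\omega$, where $\omega\le p^{-5}$, the best risk ratio to the REML estimator that a dominating estimator can guarantee has exact order $\min\{p,\log(1/\omega)\}$.

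*AMS subject classification:* primary 62C15, 62F30; secondary 62C10, 62C20

*Keywords:* Admissibility; Convex cone; Generalized Bayes estimator; Hardy inequality; Isotonic regression; Lower bound; Stein phenomenon

## 1. Introduction

Work on the simultaneous estimation of restricted normal means has followed two lines. The first starts from the REML estimator, which Chang [8], Sengupta and Sen [19] and Fourdrinier et al. [9] improved by shrinkage. The second starts from the generalized Bayes estimator for the uniform prior. Hartigan [12] proved that on a convex set its risk never exceeds that of the observation. Tsukuma and Kubokawa [20] showed that on a polyhedral cone it is minimax, and inadmissible for $p\ge3$. Marchand and Strawderman [16] treated minimaxity for more general restricted problems. This paper asks whether one estimator can keep the advantages of both lines.

Let $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and let $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. We assume throughout that

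(P) $\theta\in P$, where $P\subseteq\mathbb R^p$ is a closed convex cone with vertex $0$ and nonempty interior.

After a translation, (P) covers the cones of [20], which are defined by linearly independent inequalities. Examples are

- (A) the positive orthant, $\theta_i\ge0$ for all $i$;
- (B) the simple order, $\theta_1\le\dots\le\theta_p$;
- (C) the tree order, $\theta_1\le\theta_i$ for all $i$;
- (D) the umbrella order, $\theta_1\le\dots\le\theta_j\ge\dots\ge\theta_p$, with $j$ known.

The *aperture* $\omega=\omega(P)$ is the largest $r\le1$ such that $P$ contains a ball of radius $r$ centered at a unit vector.

The REML estimator $\delta^{\rm ML}$ is the projection of $X$ onto $P$. With $\phi$ the standard normal density, the uniform-prior estimator and the shrinkage estimator of [20] are

$$
\delta^{\rm GB}(x)=\frac{\int_P\xi\,\phi(x-\xi)\,d\xi}{\int_P\phi(x-\xi)\,d\xi},\qquad
\delta^{\rm SH}=\Big(1-\frac{p-2}{\|\delta^{\rm GB}\|^2}\Big)\delta^{\rm GB}.
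$$

In the three-dimensional simulations of [20], $\delta^{\rm SH}$ outperformed both $\delta^{\rm GB}$ and $\delta^{\rm ML}$. This does not persist in high dimension. Under (B) there is a point where $\delta^{\rm SH}$ has risk of order $p$ and $\delta^{\rm ML}$ has risk of order $\log p$ (Remark 5.1). Neykov [17] found a related weakness of the uniform prior on ellipsoids. We ask whether every estimator that dominates $\delta^{\rm GB}$ must share this defect.

The closest earlier results do not decide the question. Shrinkage toward convex sets [15] or toward several targets [3,10] gives estimators that dominate $X$, which is a weaker requirement than dominating $\delta^{\rm GB}$. Selection by unbiased risk estimates [2] compares Lipschitz estimators, but it leaves a positive remainder against every candidate and so yields no dominance.

Section 2 proves two Hardy inequalities for the Bayes regret of $\delta^{\rm GB}$. The first is a form of the dominance theorem of [20]. The second is effective arbitrarily far from the vertex.

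Section 3 uses them to show that, for every 1-Lipschitz estimator $\delta_0$, an admissible estimator $\delta^*$ dominates $\delta^{\rm GB}$ and satisfies

$$
\sqrt{R(\theta,\delta^*)}\le\sqrt{R(\theta,\delta_0)}+C\sqrt{\ell(\theta)}\quad(\theta\in P),\qquad
\ell(\theta)=\log\big(p\min\{\omega^{-1},1+\|\theta\|\}\big). \tag{1.1}
$$

Here and below, $C$ and $c$ denote positive absolute constants whose values may change. The 1-Lipschitz estimators include $\delta^{\rm ML}$, the constants, and all least squares estimators with a closed convex penalty.

Section 4 shows that the order $\sqrt{\ell}$ is best possible over the cones of [20]. For each $p\ge3$ it also gives cones with a point where $\delta^{\rm ML}$ has risk at most $2$, while every estimator dominating $\delta^{\rm GB}$ has risk as close to $p$ as we please. Section 5 treats (A)–(D). Two auxiliary lemmas are proved in Appendix A.

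The estimator $\delta^*$ is defined by a convex minimization problem. We have no closed form for it and do not claim that it dominates $\delta^{\rm SH}$. The lower bounds use narrow cones, and we do not know whether the logarithm is needed under (A)–(D).

## 2. Hardy inequalities

Write $d=\delta^{\rm GB}$ and $Z=X-\theta$. Let $\Sigma(x)$ be the posterior covariance matrix under the uniform prior on $P$. We use Hartigan's theorem [12] in the form

$$R(\theta,d)\le p\qquad(\theta\in P).\tag{2.1}$$

We also use Gaussian concentration [5]. If $f$ is $\kappa$-Lipschitz and $U=f(Z)-Ef(Z)$, then $Ee^{\lambda U}\le e^{\lambda^2\kappa^2/2}$ for all real $\lambda$. Consequently $EU^2\le\kappa^2$, each tail of $U$ at level $u>0$ has probability at most $e^{-u^2/(2\kappa^2)}$, and $Ee^{uU^2}\le(1-2u\kappa^2)^{-1/2}$ when $0\le2u\kappa^2<1$.

**Lemma 2.1.** *Under* (P) *the following hold.*

(i) $\nabla d=\Sigma$ *and* $0\le\Sigma\le I_p$. *In particular, $d$ is 1-Lipschitz.*

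(ii) $\operatorname{tr}\Sigma(x)+(d(x)-x)^td(x)=p$, *and* $R(0,d)=p$.

(iii) $v^t(d(x)-x)\ge0$ *for all* $v\in P$.

(iv) *For $\theta\in P$ and $0\le\lambda\le1/10$, the variable $S=Z^t(d(X)-\theta)-\operatorname{tr}\Sigma(X)$ satisfies*
$$E_\theta e^{\lambda S}\le2\exp\{56\lambda^2R(\theta,d)\}.$$

The proof is in Appendix A.1. For polyhedral cones, (i) and the first identity in (ii) appear in [20]. The point of (iv) is that the scale of $S$ is set by the risk at $\theta$, which may be far below $p$.

For a nonzero finite measure $\nu$ on $P$ with finite second moment, put

$$m_\nu(x)=\int\phi(x-\theta)\,\nu(d\theta),\qquad \delta_\nu=x+\nabla\log m_\nu,\qquad R(\nu,\delta)=\int R(\theta,\delta)\,\nu(d\theta).$$

Since $\delta_\nu$ is the posterior mean,

$$R(\nu,\delta)=R(\nu,\delta_\nu)+\int m_\nu\|\delta-\delta_\nu\|^2dx.\tag{2.2}$$

The Bayes regret of $d$ is therefore $J(\nu)=\int m_\nu\|\delta_\nu-d\|^2dx$. This is the energy integral in Brown's theory of admissibility [7]. We call a measurable function $\gamma\ge0$ a *Hardy weight* if

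$$\int\gamma\,m_\nu\,dx\le J(\nu)\quad\text{for every finitely supported }\nu\text{ on }P.$$

The first weight comes from the calculation in [20, Theorem 3.1].

**Lemma 2.2.** *The function $\gamma_1=(p+\|d\|^2)^{-1}$ is a Hardy weight, and $d$ is inadmissible.*

**Proof.** Let $b=d-(p-2)\gamma_1d$. Stein's identity and Lemma 2.1(i),(ii) give

$$E_\theta[\gamma_1(d-\theta)^td]=E_\theta[p\gamma_1-2\gamma_1^2d^t\Sigma d]\ge(p-2)E_\theta\gamma_1.$$

Hence $R(\theta,d)-R(\theta,b)\ge(p-2)^2E_\theta\gamma_1\ge E_\theta\gamma_1>0$. Integrate with respect to $\nu$ and use $J(\nu)\ge R(\nu,d)-R(\nu,b)$. □

This weight decays away from the vertex. To obtain a bound uniform in $\theta$, we work on three-dimensional sections. The next lemma adapts the Gagliardo–Nirenberg proof of the Sobolev inequality [18].

**Lemma 2.3.** *Let $v_1,v_2,v_3\in P$ be linearly independent, with $\|v_i\|\le2$, and let $\nu$ be finitely supported. Fix $x_0$. Denote by $n(y)$ and $\Delta(y)$ the values of $m_\nu$ and $\|\delta_\nu-d\|$ at $x_0+\sum_i y_iv_i$. Then*

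$$\Big(\int_{\mathbb R^3}n^3\,dy\Big)^{1/3}\le16\int_{\mathbb R^3}n\Delta^2\,dy.$$

**Proof.** By Lemma 2.1(iii),
$$\partial_i\log n=v_i^t(\delta_\nu-d)+v_i^t(d-x)\ge-2\Delta.$$
Since $n$ vanishes at infinity, $n^2\le g_i:=4\int_{\mathbb R}n^2\Delta\,dy_i$ for $i=1,2,3$. The function $g_i$ does not depend on $y_i$, so the Loomis–Whitney inequality gives $\int_{\mathbb R^3}(g_1g_2g_3)^{1/2}\le\prod_i(\int_{\mathbb R^2}g_i)^{1/2}$. With the Cauchy–Schwarz inequality,

$$\int n^3\le\Big(4\int n^2\Delta\Big)^{3/2}\le8\Big(\int n^3\Big)^{3/4}\Big(\int n\Delta^2\Big)^{3/4}.$$

The claim follows because $0<\int n^3<\infty$. □

Now fix a 1-Lipschitz map $\delta_0:\mathbb R^p\to\mathbb R^p$, and put

$$F_0(x)=x-\delta_0(x),\qquad\Theta_0=\{\theta\in P:R(\theta,\delta_0)\le p-10\}.$$

The map $F_0$ is 2-Lipschitz and monotone, that is, $(F_0(x)-F_0(x'))^t(x-x')\ge0$. Almost everywhere, the symmetric part of $\nabla F_0$ lies between $0$ and $2I_p$.

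**Lemma 2.4.** *Let $r\ge1$ and $F(x)=EF_0(x+rW)$, where $W\sim\mathcal N_p(0,I_p)$. Let $A(x)$ be the symmetric part of $\nabla F(x)$, and let $\lambda_3$ denote the third largest eigenvalue. If $\|x-\theta\|\le r$ for some $\theta\in\Theta_0$, then*

$$\|F(x)\|\le6r\sqrt p,\qquad\lambda_3(A(x))\ge(6p^2r^6)^{-1}.$$

**Proof.** We have $\|F_0(\theta)\|\le E\|\delta_0(\theta+W)-\theta\|+E\|W\|\le2\sqrt p$. Thus $\|F(x)\|\le2\sqrt p+2r+2r\sqrt p$, which gives the first bound.

Let $H$ be spanned by orthonormal eigenvectors for the $p-2$ smallest eigenvalues of $A(x)$, and split $W=W_H+W_\perp$ accordingly. Let $q$ be the divergence of $F_0$ along $H$, that is, the trace of $\nabla F_0$ compressed to $H$. Then $0\le q\le2p$ and $q\ge\operatorname{div}F_0-4$. Stein's identity gives

$$R(\theta,\delta_0)=p+E_\theta\|F_0\|^2-2E_\theta\operatorname{div}F_0.$$

Hence $E_\theta\operatorname{div}F_0\ge5$ and $Eq(\theta+W)\ge1$.

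The density of the two-dimensional vector $rW_\perp$ is everywhere at least $r^{-2}$ times that of $W_\perp$. Using this, Stein's identity in $W_H$, and monotonicity, we obtain

$$
\begin{aligned}
Eq(\theta+rW)&\ge r^{-2}Eq(\theta+W_\perp+rW_H)\\
&=r^{-3}E[W_H^tF_0(\theta+W_\perp+rW_H)]\\
&\ge r^{-3}E[W_H^tF_0(\theta+W)]=r^{-3}Eq(\theta+W)\ge r^{-3}.
\end{aligned}
$$

The likelihood ratio of $\mathcal N_p(\theta,r^2I_p)$ to $\mathcal N_p(x,r^2I_p)$ has second moment $e^{\|x-\theta\|^2/r^2}\le e$ under the latter law. By Cauchy–Schwarz,

$$r^{-6}\le e\,Eq(x+rW)^2\le6p\,Eq(x+rW).$$

Finally, $Eq(x+rW)$ is the sum of the $p-2$ smallest eigenvalues of $A(x)$, which is at most $p\lambda_3(A(x))$. □

**Theorem 2.1.** *There is an absolute constant $c_0>0$ such that, for every 1-Lipschitz $\delta_0$ with $\Theta_0\ne\emptyset$,*

$$\gamma_2(x)=c_0\,\omega^4p^{-12}\{1+\operatorname{dist}(x,\Theta_0)\}^{-15}$$

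*is a Hardy weight.*

**Proof.** Choose orthonormal coordinates so that $P$ contains the ball of radius $\omega$ about the first basis vector $e_1$. The columns $v_i=e_1+\omega e_i$ of $B=\omega I_p+e_1\mathbf 1_p^t$ belong to $P$ and have norm at most $2$. Moreover,

$$B^{-1}=\omega^{-1}\{I_p-e_1\mathbf 1_p^t/(1+\omega)\},\qquad\|B^{-1}\|_{\rm op}\le2\sqrt p/\omega.$$

Fix $r\ge1$, and take $F$ and $A$ from Lemma 2.4. Put

$$U_r=\{x:\operatorname{dist}(x,\Theta_0)<r\},\qquad N=6r\sqrt p,\qquad\beta=\Big(\frac{\omega^2}{24p^4r^6}\Big)^3.$$

On $U_r$ we have $\lambda_3(B^tAB)\ge\omega^2/(24p^3r^6)$. The sum of the $3\times3$ principal minors of a positive semidefinite matrix is at least $\lambda_3^3$, and there are fewer than $p^3$ such minors. Write $B_I$ for the columns indexed by a triple $I$. It follows that $U_r$ is covered by the sets

$$E_I=\{x:\|F(x)\|\le N,\ \det(B_I^tA(x)B_I)\ge\beta\}.$$

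Fix $I$ and $x_0$. Let $E'=\{y\in\mathbb R^3:x_0+B_Iy\in E_I\}$ and $\Psi(y)=B_I^tF(x_0+B_Iy)$. The smooth map $\Psi$ sends $E'$ into $[-2N,2N]^3$. The symmetric part of $\nabla\Psi$ is positive semidefinite everywhere and positive definite on $E'$. Integration along a segment therefore gives $(\Psi(y)-\Psi(y'))^t(y-y')>0$ for distinct $y,y'\in E'$, so $\Psi$ is injective on $E'$.

Adding a skew-symmetric matrix to a positive definite one cannot decrease the determinant. Hence $\det\nabla\Psi\ge\beta$ on $E'$, and a change of variables shows that $E'$ has measure at most $64N^3/\beta$. Hölder's inequality and Lemma 2.3 give

$$\int_{E'}n\,dy\le256N^2\beta^{-2/3}\int_{\mathbb R^3}n\Delta^2\,dy.$$

Integrate over the remaining coordinates in the basis $v_1,\dots,v_p$, and sum over $I$. The result is

$$\int_{U_r}m_\nu\,dx\le256p^3N^2\beta^{-2/3}J(\nu)\le Cp^{12}\omega^{-4}r^{14}J(\nu).$$

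Since $\{1+\operatorname{dist}(x,\Theta_0)\}^{-15}\le\sum_{j\ge1}2^{-15(j-1)}1_{U_{2^j}}(x)$, summation over $r=2^j$ completes the proof. □

## 3. Dominance

As in the restricted Bayes theory of Hodges and Lehmann [13], we turn pointwise bounds on the risk into inequalities between Bayes risks. The following standard form of the minimax theorem is proved in Appendix A.2.

**Lemma 3.1.** *Let $M:P\to[0,\infty)$ satisfy $R(\nu,\delta_\nu)\le\int M\,d\nu$ for every finitely supported $\nu$. Then some estimator has risk at most $M$ throughout $P$. Among all such estimators, exactly one, up to null sets, minimizes $R(0,\delta)$, and it is admissible.*

The next lemma limits how much the regret $J$ can fall when mass is added to a prior. For $\theta\in P$ define

$$L=\|d(X)-\theta\|^2,\qquad L_0=\|\delta_0(X)-\theta\|^2,\qquad Y=(L_0-L+2S)_+,$$

with $S$ as in Lemma 2.1(iv).

**Lemma 3.2.** *Let $G\le\nu$ be nonzero, finitely supported measures on $P$, and let $\gamma>0$ be a Hardy weight. Then*

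$$J(G)-J(\nu)\le2J(\nu)^{1/2}\Big\{\int E_\theta[Y^2/\gamma(X)]\,G(d\theta)\Big\}^{1/2}.$$

**Proof.** Write $E_G=\int E_\theta[\,\cdot\,]\,G(d\theta)$. Put $a=\delta_G-d$ and $h=(m_\nu/m_G)^{1/2}\ge1$. Then $\delta_\nu-d=a+2\nabla h/h$. The inequality $\|u\|^2\ge2a^tu-\|a\|^2$ gives

$$J(\nu)=E_G\|ha+2\nabla h\|^2\ge J(G)+2E_G[(h-1)\|a\|^2]+4E_G[a^t\nabla h].\tag{3.1}$$

Since $\delta_G$ is the posterior mean, Stein's identity yields

$$E_G[a^t\nabla h]=E_G[(\theta-d)^t\nabla h]=-E_G[(h-1)S].$$

The integration by parts is valid because $\nabla\log h$ is bounded, both measures having finite support.

The posterior mean of $L-L_0$ is $\|a\|^2-\|\delta_G-\delta_0\|^2$, which is at most $\|a\|^2$. As $h-1$ is a nonnegative function of $X$, (3.1) implies

$$J(\nu)\ge J(G)+2E_G[(h-1)(L-L_0-2S)]\ge J(G)-2E_G[hY].$$

Now apply Cauchy–Schwarz, noting that $E_G[\gamma h^2]=\int\gamma m_\nu\,dx\le J(\nu)$. □

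**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Assume* (P) *with $p\ge3$, and let $\delta_0$ be 1-Lipschitz. Then an admissible estimator $\delta^*$ dominates $\delta^{\rm GB}$ and satisfies*

$$R(\theta,\delta^*)\le R(\theta,\delta_0)+1/p$$

*at every point of*

$$\Theta_*=\Big\{\theta\in P:\sqrt{R(\theta,\delta^{\rm GB})}-\sqrt{R(\theta,\delta_0)}\ge C_0\sqrt{\ell(\theta)}\Big\}.$$

*In particular,* (1.1) *holds throughout $P$ with $C=C_0$.*

**Proof.** Take $C_0\ge8$, and note that $\ell(\theta)\ge\log p>1$. Let $\gamma=(\gamma_1+\gamma_2)/2$, with $\gamma_2=0$ if $\Theta_0$ is empty. By Lemma 2.2 and Theorem 2.1, $\gamma$ is a positive Hardy weight. We first show that, if $C_0$ is large enough,

$$E_\theta[Y^2/\gamma]\le\frac1{4p^3}\qquad(\theta\in\Theta_*).\tag{3.2}$$

Fix $\theta\in\Theta_*$. Put $\rho=R(\theta,d)^{1/2}$, $\rho_0=R(\theta,\delta_0)^{1/2}$ and $g=\rho-\rho_0\ge8$. By (2.1), $\rho_0^2\le p-g^2$, so $\theta\in\Theta_0$.

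Both $\sqrt L$ and $\sqrt{L_0}$ are 1-Lipschitz functions of $Z$. Also $E\sqrt L\ge\rho-1$ and $E\sqrt{L_0}\le\rho_0$. Outside an event of probability at most $2e^{-g^2/128}$, we therefore have

$$\sqrt L\ge\rho-g/4,\qquad\sqrt{L_0}\le\rho_0+g/4,$$

and hence $L-L_0\ge g\rho/2$. Lemma 2.1(iv), with $\lambda=g/(448\rho)$, gives $\Pr(S>g\rho/4)\le2e^{-g^2/3584}$. Consequently

$$\Pr(Y>0)\le4e^{-g^2/3584}.\tag{3.3}$$

Since $Y\le L_0+2\|Z\|\sqrt L$ and $\rho_0^2\le\rho^2\le p$, concentration also gives $(EY^8)^{1/4}\le Cp^2$. Using $\operatorname{dist}(X,\Theta_0)\le\|Z\|$, we get in the same way

$$(E\gamma_1^{-2})^{1/2}\le C(p+\|\theta\|^2),\qquad(E\gamma_2^{-2})^{1/2}\le Cp^{20}\omega^{-4}.$$

Thus $(E\gamma^{-2})^{1/2}\le Ce^{20\ell(\theta)}$. Hölder's inequality and (3.3) now give

$$E_\theta[Y^2/\gamma]\le(EY^8)^{1/4}(E\gamma^{-2})^{1/2}\Pr(Y>0)^{1/4}\le C\exp\{(22-cC_0^2)\ell(\theta)\},$$

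where $C$ and $c$ do not depend on $C_0$. For a sufficiently large absolute $C_0$, this is at most $e^{-3\ell(\theta)}/4$, which proves (3.2).

Define $M(\theta)=R(\theta,\delta_0)+1/p$ on $\Theta_*$, and $M(\theta)=R(\theta,d)$ elsewhere. Then $M\le R(\cdot,d)$ on $P$. We check the hypothesis of Lemma 3.1. Let $\nu$ be finitely supported, let $G$ be its restriction to $\Theta_*$, and let $|G|$ be the total mass of $G$. The case $G=0$ is immediate. Otherwise we claim that

$$J(G)-J(\nu)\le|G|/p.\tag{3.4}$$

This is trivial if $J(\nu)\ge J(G)$. If not, then $J(\nu)\le J(G)\le R(G,d)\le p|G|$, and (3.4) follows from Lemma 3.2 and (3.2). Therefore

$$
\begin{aligned}
R(\nu,\delta_\nu)&=R(\nu-G,d)+R(G,d)-J(\nu)\\
&\le R(\nu-G,d)+R(G,\delta_G)+|G|/p\\
&\le R(\nu-G,d)+R(G,\delta_0)+|G|/p=\int M\,d\nu.
\end{aligned}
$$

Lemma 3.1 supplies an admissible $\delta^*$ with risk at most $M$. Its risk cannot equal that of $d$ everywhere, because $d$ is inadmissible. Hence $\delta^*$ dominates $d$. Outside $\Theta_*$, (1.1) follows from dominance and the definition of $\Theta_*$. On $\Theta_*$ it follows from the bound $M$. □

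**Remark 3.1.** Taking $\delta_0\equiv\theta_0$ shows that any $\theta_0\in P$ can serve as a shrinkage target: some estimator dominating $\delta^{\rm GB}$ has risk at most $C\ell(\theta_0)$ there. Without restrictions, the James–Stein estimator has risk $2$ at its target in every dimension $p\ge3$. The next section shows that no absolute bound of this kind holds on cones.

## 4. Lower bounds

Write points of $\mathbb R^p$ as $(t,s,y)$ with $y\in\mathbb R^{p-2}$. For a real number $k\ge4$, put

$$T=p^{3/2}e^{4k},\qquad\varepsilon=\sqrt k/T,\qquad\eta=1/(6\sqrt p),$$

and define

$$P_k=\Big\{(t,s,y):\ y_i\ge0\text{ for all }i,\ \ \sum_iy_i\le\eta s,\ \ s\le\varepsilon t\Big\},\qquad\theta^{(k)}=(T,0,0).$$

The $p$ constraints are linearly independent, so $P_k$ is a cone of the type studied in [20]. Its section at $t=T$ is a thin simplex of height $\sqrt k$ with tip $\theta^{(k)}$. Most of the volume lies near the base, and this pulls $\delta^{\rm GB}$ away from the tip.

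The following quantitative form of Blyth's argument [4] shows that a dominating estimator must follow it. Let $\pi$ be the probability measure on $P_k$ with density proportional to $e^{-pt/T}$.

**Lemma 4.1.** *There is a set $\Omega\subseteq\mathbb R^p$ with $\Pr_{\theta^{(k)}}(X\in\Omega)\ge1-e^{-k/4}$ on which*

$$\phi(x-\theta^{(k)})\le3pe^{6k}m_\pi(x).\tag{4.1}$$

*If $R(\theta,\delta)\le R(\theta,d)$ for all $\theta\in P_k$, then*

$$E_{\theta^{(k)}}\big[\|\delta-\delta_\pi\|^21_\Omega\big]\le3e^{-2k}.\tag{4.2}$$

**Proof.** Under $\pi$, the coordinate $t$ has the gamma distribution with shape $p$ and mean $T$. Its density decreases on $[T-1,T]$, since $T\ge p$. At $T$ the density equals $p^pe^{-p}/(T\Gamma(p))\ge\sqrt p/(3T)$. Thus $D=\{\xi\in P_k:T-1\le t\le T\}$ has $\pi(D)\ge\sqrt p/(3T)$.

On $D$ we have $\|\xi-\theta^{(k)}\|^2\le1+k(1+\eta^2)\le2k$. Put $\mu=E_\pi[\xi-\theta^{(k)}\mid D]$, so that $\|\mu\|^2\le2k$. For $x=\theta^{(k)}+z$, Jensen's inequality gives

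$$\frac{m_\pi(x)}{\phi(z)}=\int e^{z^t(\xi-\theta^{(k)})-\|\xi-\theta^{(k)}\|^2/2}\,\pi(d\xi)\ge\pi(D)\,e^{z^t\mu-k}.$$

The set $\Omega=\{\theta^{(k)}+z:z^t\mu\ge-k\}$ has the required probability and satisfies (4.1).

Completing the square shows that $\delta_\pi(x)=d(x-(p/T)e_1)$. Hence $\|\delta_\pi-d\|\le p/T$ by Lemma 2.1(i). Since $R(\pi,\delta)\le R(\pi,d)$, (2.2) yields

$$\int m_\pi\|\delta-\delta_\pi\|^2dx\le p^2/T^2=p^{-1}e^{-8k}.$$

Together with (4.1), this proves (4.2). □

**Theorem 4.1.** *Let $p\ge3$ and $k\ge4$. On the cone $P_k$ we have $R(\theta^{(k)},\delta^{\rm ML})\le2$. Let $r_k$ be the infimum of $R(\theta^{(k)},\delta)$ over all estimators whose risk is at most that of $\delta^{\rm GB}$ throughout $P_k$.*

(i) *For fixed $p$, $r_k\to p$ as $k\to\infty$.*

(ii) *If $k\le p/72$, then $r_k\ge k/100$ and $\omega(P_k)\ge p^{-4}e^{-4k}$.*

**Proof.** Let $P_\infty=\{(t,s,y):y\ge0,\ \sum_iy_i\le\eta s\}$. The error $v=\delta^{\rm ML}-\theta^{(k)}$ belongs to $P_\infty$, and the projection inequality gives $\|v\|^2\le Z^tv$. Therefore

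$$\|v\|\le\{Z_1^2+(Z_2)_+^2\}^{1/2}+\eta\|Z\|.$$

The risk of $\delta^{\rm ML}$ is thus at most $(\sqrt{3/2}+1/6)^2<2$.

(i) We have $P_k-\theta^{(k)}=P_\infty\cap\{s\le\sqrt k+\varepsilon t\}$, and the indicator of this set converges pointwise to that of $P_\infty$. Also $p/T\to0$. By dominated convergence, $\delta_\pi(\theta^{(k)}+z)-\theta^{(k)}\to d_\infty(z)$ for every $z$, where $d_\infty$ is the uniform-prior estimator for $P_\infty$.

For each $k$ let $\delta_k$ be any estimator allowed in the definition of $r_k$. Lemma 4.1 shows that $\delta_k(\theta^{(k)}+Z)-\theta^{(k)}\to d_\infty(Z)$ in probability. Fatou's lemma and Lemma 2.1(ii) give

$$\liminf_k R(\theta^{(k)},\delta_k)\ge E\|d_\infty(Z)\|^2=p.$$

On the other hand, $r_k\le p$ by (2.1).

(ii) Here $p\ge288$. Let $V=\{\xi\in P_k:s\le\sqrt k/4\}$. On $V$, either $s\le\varepsilon t/2$ or $t\le T/2$. The first event has $\pi$-probability $2^{1-p}$. By the Chernoff bound, the second has probability at most $(\sqrt e/2)^p$. Hence $\pi(V)\le3e^{-p/6}$, and (4.1) gives

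$$E_{\theta^{(k)}}[\pi(V\mid X)1_\Omega]\le3pe^{6k}\pi(V)\le9pe^{-p/12}\le0.01.$$

Since $s\ge0$ on $P_k$, the second coordinate of $\delta_\pi$ is at least $(\sqrt k/4)\{1-\pi(V\mid X)\}$. The second coordinate of $\theta^{(k)}$ is zero. By (4.2), every allowed $\delta$ therefore satisfies

$$\sqrt{R(\theta^{(k)},\delta)}\ge\frac{\sqrt k}4(1-e^{-1}-0.01)-\sqrt3\,e^{-k}\ge\frac{\sqrt k}{10}.$$

For the aperture, put $r=\eta\varepsilon/(4p)$. The point $(1,\varepsilon/2,r,\dots,r)$ lies in $P_k$ and has norm at most $2$. Its distances to the three kinds of bounding hyperplane are at least $r$, $\eta\varepsilon/(4\sqrt p)$ and $\varepsilon/(2\sqrt2)$, and each of these is at least $r$. Thus

$$\omega(P_k)\ge r/2=\sqrt k\,e^{-4k}/(48p^3)\ge p^{-4}e^{-4k}.\qquad\square$$

**Remark 4.1.** If $\log p\le k\le p/72$, then both $\log(p/\omega)$ and $\log\{p(1+\|\theta^{(k)}\|)\}$ are at most $9k$. At $\theta^{(k)}$, the root risk of any dominating estimator exceeds that of $\delta^{\rm ML}$ by at least $\sqrt k/10-\sqrt2$. Hence $C\sqrt\ell$ in (1.1) cannot be replaced by any function that is $o(\sqrt\ell)$, even for $\delta_0=\delta^{\rm ML}$.

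To express the two bounds as risk ratios, we note that

$$R(\theta,\delta^{\rm ML})\ge R(0,\delta^{\rm ML})\ge1/2\qquad(\theta\in P).\tag{4.3}$$

Indeed, $X-\delta^{\rm ML}(X)$ belongs to the polar cone $P^\circ$. Hence $\|\delta^{\rm ML}(X)-\theta\|\ge\operatorname{dist}(Z,P^\circ)=\|\delta^{\rm ML}(Z)\|$. The last quantity is at least $(u^tZ)_+$ for any unit vector $u\in P$.

**Corollary 4.1.** *For $p\ge3$ and $0<\omega\le p^{-5}$,*

$$c\min\{p,\log(1/\omega)\}\le\sup_{P:\,\omega(P)\ge\omega}\ \inf_{\delta}\ \sup_{\theta\in P}\frac{R(\theta,\delta)}{R(\theta,\delta^{\rm ML})}\le C\min\{p,\log(1/\omega)\},$$

*where the infimum is over estimators dominating $\delta^{\rm GB}$ on $P$. The outer supremum may be taken over all cones satisfying* (P)*, or only over those defined by linearly independent inequalities.*

**Proof.** The upper bound follows from Theorem 3.1, (2.1) and (4.3).

For the lower bound, put $k=\min\{p/72,\log(1/\omega)/20\}$. If $k\ge4$, Theorem 4.1(ii) gives a cone of aperture at least $\omega^{4/5}\omega^{1/5}=\omega$ on which the ratio is at least $k/200$. If $k<4$, take the positive orthant. Its minimax risk is $p$ by [20, Theorem 2.1], and $R(\theta,\delta^{\rm ML})\le p$. The supremum of the ratio is then at least $1\ge k/200$. □

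## 5. Order restrictions

For the usual restrictions the aperture is only polynomially small. The points $(1,\dots,1)$, $(1,2,\dots,p)$, $(0,1,\dots,1)$ and $(-|i-j|)_{i\le p}$ lie in the cones (A), (B), (C) and (D), respectively. Each has norm at most $p^{3/2}$ and distance at least $1/\sqrt2$ from the boundary. Thus $\omega\ge p^{-2}$ and $\ell(\theta)\le3\log p$.

**Corollary 5.1.** *Let $p\ge3$. Under each of* (A)–(D)*, an admissible estimator $\delta^*$ dominates $\delta^{\rm GB}$ and satisfies*

$$\sqrt{R(\theta,\delta^*)}\le\sqrt{R(\theta,\delta^{\rm ML})}+C\sqrt{\log p}\qquad\text{for all }\theta\in P.$$

*Uniformly in $\theta$, the ratio $R(\theta,\delta^*)/R(\theta,\delta^{\rm ML})$ is at most $1+C\sqrt{(\log p)/p}$ under* (A) *and at most $C$ under* (B).

**Proof.** The first assertion is Theorem 3.1. For the ratios, use (4.3). Under (A), $R(0,\delta^{\rm ML})=p/2$. Under (B), $R(0,\delta^{\rm ML})=\sum_{i=1}^pi^{-1}\ge\log p$; see [1]. □

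**Remark 5.1.** Under (B), no estimator that is a data-dependent scalar multiple of $\delta^{\rm GB}$ has a risk ratio bounded uniformly in $p$. This applies to $\delta^{\rm SH}$ and to its positive-part version.

To see this, take $\theta=\mathbf 1_p$. The cone is invariant under translation by $\mathbf 1_p$, so $d(X)=\mathbf 1_p+d(Z)$. Lemma 2.1(iii) with $v=\pm\mathbf 1_p$ gives $\mathbf 1_p^td(Z)=\mathbf 1_p^tZ$. The squared distance from $\theta$ to the line spanned by $d(X)$ is therefore

$$p-\frac{(p+\mathbf 1_p^tZ)^2}{p+2\,\mathbf 1_p^tZ+\|d(Z)\|^2}.$$

By Lemma 2.1(i),(ii) and concentration, $\|d(Z)\|^2/p\to1$ in probability as $p\to\infty$. Fatou's lemma shows that every scalar multiple of $d$ has risk at least $(1/2-o(1))p$ at $\mathbf 1_p$. At the same point, $\delta^{\rm ML}$ has risk $\sum_{i=1}^pi^{-1}$ and $\delta^*$ has risk $O(\log p)$.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

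The posterior density is proportional to $\exp(x^t\xi-\|\xi\|^2/2)1_P(\xi)$. Since $P$ is convex, the Brascamp–Lieb inequality [6] gives

$$\operatorname{Var}(f(\xi)\mid x)\le E[\|\nabla f(\xi)\|^2\mid x]\tag{A.1}$$

for polynomials $f$. Differentiation under the integral gives $\nabla d=\Sigma$, and (A.1) for linear $f$ proves (i).

Because $P$ is a cone, $u^p\int_P\exp(ux^t\xi-u^2\|\xi\|^2/2)\,d\xi$ does not depend on $u>0$. Differentiating at $u=1$ gives $E[\|\xi\|^2\mid x]-x^td=p$, which is the first identity in (ii). The second follows from $E_0[X^td]=E_0\operatorname{tr}\Sigma$.

For (iii), let $m(x)=\int_P\phi(x-\xi)\,d\xi$, so that $d-x=\nabla\log m$. If $v\in P$ and $u\ge0$, then $P-uv\supseteq P$. Hence $m(x+uv)\ge m(x)$.

For (iv), we first show that

$$E_\theta\|\Sigma\|_F^2\le13R(\theta,d),\tag{A.2}$$

where $\|\cdot\|_F$ is the Frobenius norm. The third-moment estimate used for this is borrowed from work on stochastic localization; see Klartag and Lehec [14] and, for the ordering of indices, Guan [11].

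Put $\zeta=\xi-d(x)$. Then $\tau_{ijl}:=\partial_l\Sigma_{ij}=E[\zeta_i\zeta_j\zeta_l\mid x]$. For a unit vector $u$ and a symmetric matrix $K$, Cauchy–Schwarz and (A.1) give

$$\{E[(u^t\zeta)(\zeta^tK\zeta)\mid x]\}^2\le4(u^t\Sigma u)\operatorname{tr}(K\Sigma K).\tag{A.3}$$

Taking $K=\partial_u\Sigma$ shows that $\|\partial_u\Sigma\|_F\le2$. Thus $\|\Sigma\|_F$ is 2-Lipschitz.

At a fixed $x$, work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. Apply (A.3) with $u=e_i$ and $K_{jl}=\tau_{ijl}1\{j,l\ge i\}$. This gives $\sum_{j,l\ge i}\tau_{ijl}^2\le4\sigma_i^2$. By the symmetry of $\tau$,

$$\sum_{i,j,l}\tau_{ijl}^2\le12\|\Sigma\|_F^2.$$

Expand $d(\theta+Z)-\theta$ in Hermite polynomials, and let $c_n$ be the squared $L^2$ norm of the part of degree $n$. Then

$$\sum_nc_n=R(\theta,d),\qquad\sum_nnc_n=E\|\Sigma\|_F^2,\qquad\sum_nn(n-1)c_n=E\sum_{i,j,l}\tau_{ijl}^2.$$

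Hence $\sum n^2c_n\le13\sum nc_n$. The inequality $(\sum nc_n)^2\le(\sum c_n)(\sum n^2c_n)$ now proves (A.2).

Put $f(z)=d(\theta+z)-\theta$ and $Q=\|f(Z)\|^2+\|\Sigma(X)\|_F^2$. Then $EQ\le14R(\theta,d)$, and $\sqrt Q$ is $\sqrt5$-Lipschitz in $Z$. For $0\le\lambda\le1/2$, the map $z\mapsto z-\lambda f(z)$ is a diffeomorphism of $\mathbb R^p$. A change of variables, with $\log(1-u)\ge-u-u^2$ on $[0,1/2]$, gives

$$1=E\big[\det(I_p-\lambda\Sigma)\,e^{\lambda Z^tf-\lambda^2\|f\|^2/2}\big]\ge Ee^{\lambda S-\lambda^2Q}.$$

For $\lambda\le1/10$, use this with $2\lambda$ in place of $\lambda$. Cauchy–Schwarz then gives $Ee^{\lambda S}\le(Ee^{4\lambda^2Q})^{1/2}$. Since $Q\le2EQ+2(\sqrt Q-E\sqrt Q)^2$, Gaussian concentration yields

$$Ee^{\lambda S}\le(1-80\lambda^2)^{-1/4}e^{56\lambda^2R(\theta,d)}\le2e^{56\lambda^2R(\theta,d)}.\qquad\square$$

### A.2. Proof of Lemma 3.1

Let $\Theta\subset P$ be a finite set containing $0$, and let $\epsilon>0$. Consider the vectors in $\mathbb R^\Theta$ that lie coordinatewise above the risk vector of some estimator. They form a convex set that is closed under increasing coordinates. If $M+\epsilon$ were outside this set, separation would give a probability measure $\nu$ on $\Theta$ with $R(\nu,\delta_\nu)\ge\int M\,d\nu+\epsilon$, contrary to the hypothesis. Therefore

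$$\mathcal K_{\Theta,\epsilon}=\{\delta:R(\theta,\delta)\le M(\theta)+\epsilon\text{ for all }\theta\in\Theta\}$$

is nonempty.

View $\mathcal K_{\Theta,\epsilon}$ in the Hilbert space $L^2(\phi;\mathbb R^p)$, where the squared norm of $\delta$ is $R(0,\delta)$. The set is bounded and convex, and it is closed by Fatou's lemma. It is thus weakly compact. These sets have the finite intersection property, so their intersection $\mathcal K=\{\delta:R(\cdot,\delta)\le M\text{ on }P\}$ is nonempty, closed and convex.

Let $\delta^*$ be the unique element of $\mathcal K$ of least norm. Any estimator with risk at most that of $\delta^*$ belongs to $\mathcal K$ and has no larger norm. It therefore equals $\delta^*$ almost everywhere, and $\delta^*$ is admissible. □

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

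[2] P.C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, Ann. Statist. 49 (2021) 1864–1903.

[3] P. Bhagwat, W.E. Strawderman, E.I. George, Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717, 2026.

[4] C.R. Blyth, On minimax statistical decision procedures and their admissibility, Ann. Math. Statist. 22 (1951) 22–42.

[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[6] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[7] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[8] Y.-T. Chang, Stein-type estimators for parameters restricted by linear inequalities, Keio Sci. Tech. Rep. 34 (1981) 83–95.

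[9] D. Fourdrinier, W.E. Strawderman, M.T. Wells, Estimation of a location parameter with restrictions or "vague information" for spherically symmetric distributions, Ann. Inst. Statist. Math. 58 (2006) 73–92.

[10] E.I. George, Minimax multiple shrinkage estimation, Ann. Statist. 14 (1986) 188–205.

[11] Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075, 2024.

[12] J. Hartigan, Uniform priors on convex sets improve risk, Statist. Probab. Lett. 67 (2004) 285–288.

[13] J.L. Hodges, E.L. Lehmann, The use of previous experience in reaching statistical decisions, Ann. Math. Statist. 23 (1952) 396–407.

[14] B. Klartag, J. Lehec, Bourgain's slicing problem and KLS isoperimetry up to polylog, Geom. Funct. Anal. 32 (2022) 1134–1159.

[15] S. Kuriki, A. Takemura, Shrinkage estimation towards a closed convex set with a smooth boundary, J. Multivariate Anal. 75 (2000) 79–111.

[16] É. Marchand, W.E. Strawderman, A unified minimax result for restricted parameter spaces, Bernoulli 18 (2012) 635–643.

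[17] M. Neykov, Polynomial-time near-optimal estimation over certain type-2 convex bodies, arXiv:2512.22714, 2025.

[18] L. Nirenberg, On elliptic partial differential equations, Ann. Scuola Norm. Sup. Pisa 13 (1959) 115–162.

[19] D. Sengupta, P.K. Sen, Shrinkage estimation in a restricted parameter space, Sankhyā A 53 (1991) 389–411.

[20] H. Tsukuma, T. Kubokawa, Stein's phenomenon in estimation of means restricted to a polyhedral convex cone, J. Multivariate Anal. 99 (2008) 141–164.
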